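# Multi-step Sampling Can Exponentially Reduce the Discretization Complexity of Consistency Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency model is trained on a grid of $K$ noise levels and sampled with $N$ calls, with fresh noise added between calls. We prove two-sided bounds on the tradeoff between $N$ and $K$. The setting is population-level consistency training with the squared loss and the variance exploding process, with no Lipschitz assumption. The task is to match data of second moment at most $R^2$ at resolution $\delta$, up to a small fixed error.

In any fixed dimension $d$ and for fixed $N$, the worst-case $K$ lies between $(R/\delta)^{2/N-o(1)}$ and $(R/\delta)^{2d/N+o(1)}$. The lower bound covers every grid and every sampling schedule. The exponent $2/N$ is exact for $d=1$ and for data with independent components. In every fixed dimension, $\Theta(\log(R/\delta)/\log\log(R/\delta))$ calls are necessary and sufficient to make $K$ polylogarithmic in $R/\delta$, as it is for diffusion samplers.

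In high dimension, one extra call can already give an exponential gain in Wasserstein-2 distance. For an explicit distribution and all large $d$, one-step sampling has constant error on every grid with $K\le cd^{1/5}$, while two-step sampling has error $\epsilon$ with $K=O(\epsilon^{-4}\log d)$.

## 1 Introduction

Diffusion models generate data by removing noise in many small steps. Consistency models (Song et al., 2023) move this cost into training. They fix a grid of $K$ noise levels and learn a map to clean data by matching its outputs at neighboring levels. The targets come from a pre-trained teacher (*consistency distillation*) or from the data alone (*consistency training*). One call of the learned map gives a sample, and in practice re-noising that sample and calling the map again improves it.

Our starting point is the paper *The Discretization Complexity Analysis of Consistency Models under Variance Exploding Forward Process*, cited below as [DCA]. It asks whether consistency models can match the discretization complexity of diffusion models, and whether extra calls reduce the required $K$. For distillation on the EDM grid with parameter $a$, it obtains $K=O(\epsilon^{-4-3/(2a)})$ with one call and $K=O(\epsilon^{-4-5/(4a)})$ with two. It leaves consistency training and the choice of re-noising level open. Two obstacles remain.

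- **The Lipschitz constant.** Existing bounds on $K$ assume that the consistency function is Lipschitz. But a map that turns one Gaussian seed into structure at many scales can be very sensitive to that seed, and re-noising addresses precisely this difficulty.
- **The lack of lower bounds.** A smaller upper bound for two calls does not show that one call needs a finer grid.

This leads to the following question.

*For general data, how much training discretization can an additional sampling step replace?*

We answer it for consistency training. Diffusion theory distinguishes a resolution $\delta$ from an error level $\epsilon$, and its step counts are polylogarithmic in $1/\delta$. We make the same distinction and require total variation error at most $\epsilon$ after smoothing at scale $\delta$.

**Theorem (Informal).** *Consider the population solution of squared-loss consistency training. Fix the dimension $d$ and a sufficiently small $\epsilon$. For all large $R/\delta$ and all $K\ge\log^{4d+5}(R/\delta)$, the number of calls needed to reach resolution $\delta$ for all data of second moment at most $R^2$ is*
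$$N=\Theta\Big(1+\frac{\log(R/\delta)}{\log K}\Big),$$
*with constants depending on $d$ and $\epsilon$.*

Each call therefore supplies $\Theta(\log K)$ bits of resolution in the worst case. With $\epsilon$ and $d$ fixed, one call needs a grid polynomial in $R/\delta$, while logarithmically many calls need only a polylogarithmic grid.

**Table 1.** Bounds on $K$. The metrics differ between rows. Rows for Theorems 2 and 3 fix $d$, $N$ and a small $\epsilon$. Rows for Theorem 4 require large $d$.

| Method | Setting | Calls | Bound on $K$ | Reference |
|---|---|---|---|---|
| Training | Lipschitz flow, $W_1$ | 1 | $\tilde O(L_f^3d^{5/2}/\epsilon)$ | Li, Huang and Wei (2024) |
| Distillation | Lipschitz student, $W_2$ | 1 | $O(\epsilon^{-4-3/(2a)})$ | [DCA] |
| Distillation | Lipschitz student, $W_2$ | 2 | $O(\epsilon^{-4-5/(4a)})$ | [DCA] |
| Training | Finite second moment, resolution $\delta$ | $N$ | $\le(R/\delta)^{2d/N+o(1)}$ | Theorem 2 |
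| Training | Worst case, every grid and schedule | $N$ | $\Omega((R/\delta)^{2/N})$ | Theorem 3 |
| Training | Explicit data, small constant $W_2$ | 1 | $\Omega(d^{1/5})$ | Theorem 4 |
| Training | The same data, $W_2\le\epsilon$ | 2 | $O(\epsilon^{-4}\log d)$ | Theorem 4 |

Our contributions are as follows.

- In fixed dimension, we give a polynomial convergence rate for consistency training on every distribution with a second moment. The error of one call is proportional to the noise level at which it starts.
- We prove upper and lower bounds on the tradeoff between $N$ and $K$. They show that geometrically spaced re-noising levels are optimal up to the constant in the exponent, and attain the exact exponent for independent components.
- We prove an exponential separation between one and two calls in $W_2$, at constant accuracy and in high dimension.

## 2 Related Work

**Diffusion models.** Chen, Lee and Lu (2023) and Benton et al. (2024) obtain guarantees relative to early-stopped data with polylogarithmic dependence on the stopping level. Li, Wei, Chi and Chen (2024) treat a deterministic sampler in total variation. The probability flow is a reparametrization of the heat flow map of Kim and Milman (2012). For smoothed bounded data, its general Lipschitz bound is exponential in $R^2/\delta^2$ (Mikulincer and Shenfeld, 2023), so inserting it into a Lipschitz-based analysis gives no polynomial rate.

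**Consistency models.** Lyu et al. (2024), Dou et al. (2024) and [DCA] bound the error under Lipschitz assumptions. The closest analysis of consistency training is that of Li, Huang and Wei (2024). They study the recursion of conditional expectations used here, for one call and a Lipschitz flow. Issenhuth et al. (2025) compare the training and distillation losses.

**Multi-step sampling.** Chen, Zhang, Oertell and Sun (2025) dispense with Lipschitz assumptions by assuming consistency along exact flow trajectories. They propagate a divergence between noisy marginals and consider geometric schedules. Our recursion (8) is a total variation version of their argument. Spagnoletti et al. (2026) give error recursions under stability assumptions. Heek et al. (2024) and Gao et al. (2026) study shorter flow segments in place of one long map. To our knowledge, none of these works proves that a sampler with fewer calls needs a finer training grid.

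## 3 Diffusion and Consistency Models

### 3.1 Diffusion Models

Let $X_0\sim q_0$ on $\mathbb R^d$ and let $Z\sim\mathcal N(0,I)$ be independent of it. The variance exploding process has marginals $q_t=\mathrm{law}(X_t)$, where $X_t=X_0+tZ$. Put
$$m_t(x)=\mathbb E[X_0\mid X_t=x],\qquad v_t(x)=\mathbb E[Z\mid X_t=x]=\frac{x-m_t(x)}t=-t\nabla\log q_t(x).$$
The probability flow ODE is $\dot x_t=v_t(x_t)$. Its solution map $\Phi_{t\to u}$ sends $q_t$ to $q_u$.

### 3.2 Consistency Models

**Training.** Fix a grid $0=t_0<t_1<\dots<t_K=T$ and set $f_0(x)=x$. For positive weights $\lambda_k$, consistency training minimizes
$$\sum_{k=1}^K\lambda_k\,\mathbb E\big|f_k(X_0+t_kZ)-f^-_{k-1}(X_0+t_{k-1}Z)\big|^2,$$
where the target $f^-$ is held fixed. At equilibrium $f^-=f$, whether or not a moving average is used. Least squares regression gives the unique *population solution*
$$f_k=P_kf_{k-1},\qquad (P_kg)(x)=\mathbb E\big[g\big(r_kx+(1-r_k)X_0\big)\,\big|\,X_{t_k}=x\big],\qquad r_k=\frac{t_{k-1}}{t_k}.\tag{1}$$
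Bayes' formula defines (1) at every $x$. We also write $f_t$ for $f_k$ when $t=t_k$.

**Sampling.** A schedule consists of grid points $\tau_1\ge\dots\ge\tau_N>0$. With independent standard Gaussians $Z_n$, the sampler of Song et al. (2023) is
$$X^{(0)}=0,\qquad X^{(n)}=f_{\tau_n}\big(X^{(n-1)}+\tau_nZ_n\big),\qquad p_n=\mathrm{law}(X^{(n)}).\tag{2}$$

**Remark 1.** The constant $R^2/t^2$ assumed in [DCA] is a Lipschitz bound for the posterior mean $m_t$, which differs from the flow map. By the Gaussian Poincaré inequality, an $R^2/T^2$-Lipschitz image of $\mathcal N(0,T^2I)$ has variance at most $R^4/T^2$ in every direction. It cannot approximate fixed nondegenerate data as $T\to\infty$. We make no assumption of this kind.

**Notation.** We write $\mathcal N_t=\mathcal N(0,t^2I)$, $\|\cdot\|_p$ for the $L^p$ norm and $\sharp$ for push-forward. The error at resolution $\delta$ is the truncated Wasserstein metric
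$$\Delta_\delta(p,q)=\inf_{X\sim p,\;X'\sim q}\mathbb E\min\{1,|X-X'|/\delta\}.$$
Comparing two shifted Gaussians gives
$$\mathrm{TV}(p*\mathcal N_\delta,q*\mathcal N_\delta)\le\Delta_\delta(p,q)\le\min\{\mathrm{TV}(p,q),\,W_1(p,q)/\delta\}.\tag{3}$$
We prove upper bounds for $\Delta_\delta$ and lower bounds for the smoothed total variation, so the tradeoff holds in both metrics.

## 4 Discretization Complexity of Consistency Training

**Assumption 1.** $\mathbb E|X_0|^2\le R^2$.

Say that $q_0$ has *block dimension at most $d_\star$* if, in some orthonormal basis, it is a product of factors of dimension at most $d_\star$. One can always take $d_\star=d$. Independent components give $d_\star=1$, and data in a $k$-dimensional subspace give $d_\star=k$.

The upper bounds allow inexact training, in which (2) is run with learned maps $\hat f_k$.

**Assumption 2.** $\hat f_0(x)=x$, and $\mathbb E\big|(\hat f_k-P_k\hat f_{k-1})(X_{t_k})\big|\le\epsilon_{\rm cm}(t_k-t_{k-1})$ for every $k$.

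This follows if the excess risk of the $k$-th regression is at most $\epsilon_{\rm cm}^2(t_k-t_{k-1})^2$. The population solution has $\epsilon_{\rm cm}=0$.

**Theorem 1 (One call).** *Suppose Assumptions 1 and 2 hold and $q_0$ has block dimension at most $d_\star$. Let $0<\alpha<1/(2d_\star)$ and $0<h<1$. Let $t$ and $s$ be grid points with $0<s\le ht$, and suppose consecutive grid points in $[s,t]$ have ratio at most $e^h$. Then*
$$W_1(\hat f_t\sharp q_t,\,q_0)\le t\,\big(C_{d_\star,\alpha}\,d\,h^\alpha+\epsilon_{\rm cm}\big).$$

The bound does not involve $R$ or the grid below $s$. A call at level $t$ resolves the data down to about $th^\alpha$, and the next call can start near that scale.

### 4.1 The Tradeoff between Calls and Grid Points

**Theorem 2 (Upper bound).** *Let $\gamma>2d_\star$, $\epsilon\in(0,1)$, $0<\delta\le R$ and $N\ge1$. Put $T=3R/\epsilon$ and $\rho=(T/\delta)^{1/N}$. There is a geometric grid with*
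$$K\le C_{d_\star,\gamma}\Big(\frac{dN\rho}{\epsilon}\Big)^{\gamma}\log\frac T\delta$$
*and the following property. Take $\tau_n$ to be the largest grid point not exceeding $T\rho^{1-n}$. Then $\Delta_\delta(p_N,q_0)\le\epsilon$ for every $q_0$ of block dimension at most $d_\star$ satisfying Assumption 1, and every model satisfying Assumption 2 with $\epsilon_{\rm cm}\le\epsilon/(9N\rho)$.*

Extra calls thus relax both the grid and the training accuracy. For two calls the prescription is $\tau_2\approx\sqrt{T\delta}$.

**Theorem 3 (Lower bound).** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for the population solution, all $N\ge1$ and all $0<\delta<R$.*

1. *Let $d\ge1$. For every grid with $K<cN^{-4}(R/\delta)^{2/N}$ and every $N$-call schedule, some $q_0$ of block dimension one satisfying Assumption 1 has $\mathrm{TV}(p_N*\mathcal N_\delta,q_\delta)\ge\epsilon_0$.*
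2. *In dimension $2N+2$ there is a single product distribution, with second moment $R^2$ per coordinate, for which the same failure occurs on every grid with $K<cN^{-4}(R/\delta)^{1/N}$ and every $N$-call schedule.*

Part 2 shows that a polynomial grid remains necessary for fixed $N$ even if the grid and schedule are tuned to the data.

Let $K_N$ be the smallest grid size for which some grid and $N$-call schedule achieve $\Delta_\delta\le\epsilon$, with the population solution, for all data satisfying Assumption 1.

**Corollary 1.** *Fix $d$ and $\epsilon<\epsilon_0$, and let $\Lambda=R/\delta\to\infty$.*

1. *For fixed $N$, we have $\Omega(\Lambda^{2/N})\le K_N\le\Lambda^{2d/N+o(1)}$. For $d=1$, or when the data are restricted to block dimension one, $K_N=\Lambda^{2/N+o(1)}$.*
2. *Given a budget $K\ge\log^{4d+5}\Lambda$, the least sufficient number of calls is $\Theta(1+\log\Lambda/\log K)$.*
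3. *Order $\log\Lambda/\log\log\Lambda$ calls are necessary and sufficient for a grid of size polylogarithmic in $\Lambda$.*

### 4.2 Two Calls Can Be Exponentially Better than One

In high dimension, a feature that is decided at low noise can carry a constant share of the Euclidean energy. Resolution then matters even for $W_2$ at constant accuracy.

Consider a scalar *layout* $U$ and a $d$-dimensional *texture* $V$ whose contrast oscillates with the layout:
$$X_0=(U,V),\qquad U\sim\mathcal N(0,1),\qquad V=\frac{S(U)}{\sqrt d}\,G,\qquad S(u)=2+\sin(\omega u),\qquad\omega=d^{1/5}.\tag{4}$$
Here $G\sim\mathcal N(0,I_d)$ is independent of $U$. Note that $\mathbb E|X_0|^2\le10$.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for every $\epsilon\in(0,1)$ and $d\ge d_0(\epsilon)$, the population solution for (4) has the following properties.*

1. *On every grid with $K\le cd^{1/5}$, and from every starting level, $W_2(p_1,q_0)\ge c$.*
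2. *On a geometric grid with $K\le C\epsilon^{-4}\log d$, a two-call schedule has $W_2(p_2,q_0)\le\epsilon$.*

For fixed $\epsilon$ and large $d$, both statements apply to the same trained model. Its first call chooses a good layout but averages over the contrast. Its second call reads the contrast from the layout and regenerates the texture.

### 4.3 Proof Sketch and Technique Novelty

**Proof sketch.** The population solution is the mean endpoint of a Markov chain with the exact marginals $q_{t_k}$. Its error is controlled by how well that endpoint can be predicted from the starting point.

In the coordinates $x/t$, the chain run toward *higher* noise is stochastic gradient descent on time-dependent convex functions. The usual energy estimate (as in Nemirovski et al., 2009) shows that the chain ends near the exact flow endpoint of a seed perturbed by about $\sqrt h$.

**Volume replaces the Lipschitz constant.** Toward lower noise, the rescaled flow expands every direction. Its largest singular value is therefore at most its determinant, which is a ratio of densities and can be bounded on average. This gives continuity along typical pairs of seeds. The estimate is in the spirit of Crippa and De Lellis (2008), and the expansion property makes its rate polynomial.

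**A gap in the schedule loses a frequency.** On any grid, a call at level $t\le R$ blurs Gaussian data by order $t/\sqrt K$. We add an oscillation finer than this blur but coarser than all later noise levels. The current call misses the oscillation, and later calls move the sample too little to restore it.

## 5 Conclusion

For consistency training in fixed dimension, the worst-case resolution is governed by $N\log K$ once $K$ exceeds a polylogarithmic threshold. A bounded number of calls cannot match the dependence of diffusion samplers on resolution, while nearly logarithmically many calls can. In high dimension, the second call alone can reduce the required grid exponentially.

**Future work and limitations.** The results concern squared-loss consistency training. They do not cover distillation or other losses, and statistical and optimization errors enter only through Assumption 2. For general data with $d\ge2$, the constant in the exponent is located only between $2$ and $2d$, and our upper bound is exponential in the block dimension. The lower-bound examples have Gaussian tails rather than bounded support. Theorem 4 concerns one explicit family and is asymptotic in $d$.

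## References

- [DCA] *The Discretization Complexity Analysis of Consistency Models under Variance Exploding Forward Process.* Manuscript.
- Benton, De Bortoli, Doucet and Deligiannidis (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR.
- Chen, Lee and Lu (2023). Improved analysis of score-based generative modeling. ICML.
- Chen, Zhang, Oertell and Sun (2025). Convergence of consistency model with multistep sampling under general data assumptions. ICML.
- Crippa and De Lellis (2008). Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*
- Dou, Chen, Wang and Yang (2024). Provable statistical rates for consistency diffusion models. arXiv:2406.16213.
- Gao, Li, Shi and Zhou (2026). A quantitative approximation framework for flow distillation in diffusion models. arXiv:2606.03820.
- Heek, Hoogeboom and Salimans (2024). Multistep consistency models. Preprint.
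- Issenhuth et al. (2025). Improving consistency models with generator-augmented flows. ICML.
- Kim and Milman (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*
- Li, Huang and Wei (2024). Towards a mathematical theory for consistency training in diffusion models. arXiv:2402.07802.
- Li, Wei, Chi and Chen (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.
- Lyu, Chen and Feng (2024). Sampling is as easy as keeping the consistency. ICML.
- Mikulincer and Shenfeld (2023). On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis.*
- Nemirovski, Juditsky, Lan and Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
- Song, Dhariwal, Chen and Sutskever (2023). Consistency models. ICML.
- Spagnoletti, Haji-Ali, Almansa, Durmus, Moulines and Pereyra (2026). Iterating consistency models: stability, error bounds and noise schedules. arXiv:2610.03414.

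# Appendix

Appendix D collects the basic facts about the flow (Lemma 6), the training chain $(Y_u)$ (Lemma 7) and Gaussian data (Lemma 8).

## A The Upper Bounds

Constants in Lemmas 1 and 2 depend only on $d$ and $p$. In both lemmas $\ell=1+\log(t/s)$.

**Lemma 1.** *Let $0<s<t$ be grid points, with all grid ratios in $[s,t]$ at most $e^h$, and suppose $h\ell\le1$. Start the training chain from $q_t$ and put $W_u=\Phi_{s\to u}(Y_s)$. For $p\ge4$,*
$$\|Y_t-W_t\|_p\le Ct\sqrt{h\ell}.$$

**Proof.** Let $Z_u$ be the velocity of $Y_u$. Set $D_u=(Y_u-W_u)/u$ and $\zeta_u=Z_u-v_u(Y_u)$. Both $Z_u$ and $v_u(W_u)$ have $L^p$ norm at most $\|Z\|_p$. Integrating from $s$ gives $\|D_u\|_p\le2\|Z\|_p$. Since $u\dot D_u=-D_u+Z_u-v_u(W_u)$, we also have $\|u\dot D_u\|_p\le C$.

The same identity can be written as
$$u\dot D_u=\zeta_u-\frac{m_u(Y_u)-m_u(W_u)}u.$$
The map $m_u$ is monotone by Lemma 6, and $D_s=0$. Hence, at every grid point $t_j\in[s,t]$,
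$$|D_{t_j}|^2\le2\int_s^{t_j}\langle D_u,\zeta_u\rangle\,\frac{du}u.\tag{5}$$

On step $k$, write $h_k=\log(t_k/t_{k-1})$, $\bar D_k=D_{t_{k-1}}$ and $\bar\zeta_k=Z^{[k]}-v_{t_{k-1}}(Y_{t_{k-1}})$. Split the integrand as
$$\langle D_u,\zeta_u\rangle=\langle\bar D_k,\bar\zeta_k\rangle+\langle\bar D_k,\zeta_u-\bar\zeta_k\rangle+\langle D_u-\bar D_k,\zeta_u\rangle.$$
By Lemma 7, the variables $h_k\langle\bar D_k,\bar\zeta_k\rangle$ are martingale differences as $k$ increases. By (14), $\|\zeta_u-\bar\zeta_k\|_p\le Ch_k$. Also $\|D_u-\bar D_k\|_p\le Ch_k$ and $\sum h_k^2\le h\ell$.

Let $\lambda=\max_j\|D_{t_j}\|_p$. Take $L^{p/2}$ norms in (5), using Burkholder's inequality for the martingale and Hölder's inequality for each product. This gives
$$\lambda^2\le C\lambda\sqrt{h\ell}+C\lambda h\ell+Ch\ell,$$
and so $\lambda\le C\sqrt{h\ell}$. ∎

**Lemma 2.** *Let $Y$ and $W$ both have law $q_t$, with $\|Y-W\|_p\le\eta t$, where $\eta\le1$ and $p\ge4$. For $0<s<t$ and $M\ge1$,*
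$$\mathbb E|\Phi_{t\to s}(Y)-\Phi_{t\to s}(W)|\le C\Big(Ms+t\ell M^{d+3}\eta\,(t/s)^{d-1}+t\sqrt\ell\,M^{-p/2}\Big).$$

**Proof.** Write $y_u=\Phi_{t\to u}(Y)$ and $w_u=\Phi_{t\to u}(W)$. Let $u_j=2^{-j}t$ for $0\le j\le J=\lfloor\log_2(t/s)\rfloor$. Let $\mathcal G$ be the event that $|Y-W|\le M\eta t$ and, for each $u=u_j$,
$$|v_u(w_u)|\le M,\qquad|w_u-w_s|\le Mu,\qquad|y_u-y_s|\le Mu.$$
Flow velocities have $L^p$ norm at most $\|Z\|_p$, so $\mathbb P(\mathcal G^c)\le C\ell M^{-p}$. Since $\|y_s-w_s\|_2\le Ct$, the event $\mathcal G^c$ contributes at most the last term of the claim.

Define $Q(x)=\sup_{|y-x|\le3Mt}q_t(y)$. Moving the supremum inside the convolution with $q_0$ shows that $\int Q\le CM^d$.

Fix $u=u_j$ and work on $\mathcal G$. The segment $[W,Y]$ lies within distance $3Mt$ of $w_u$, so $q_t\le Q(w_u)$ on it. Since $\nabla^2\log q_u\succeq-I/u^2$ and $|v_u(w_u)|\le M$, we have
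$$q_u\ge e^{-3/2}q_u(w_u)\quad\text{on the ball }B(w_u,u/M).$$
Consider the curve $\lambda\mapsto\Phi_{t\to u}(W+\lambda(Y-W))$ for $\lambda\in[0,1]$. Until it leaves this ball, (13) bounds its speed by
$$e^{3/2}\,uM\eta\,(t/u)^d\,\frac{Q(w_u)}{q_u(w_u)}.$$
If $|y_u-w_u|>u/M$, this bound must be at least $u/M$. Now $\mathbb E[Q(w_u)/q_u(w_u)]=\int Q$, so Markov's inequality gives
$$\mathbb P\big(\mathcal G,\ |y_u-w_u|>u/M\big)\le CM^{d+2}\eta\,(t/u)^d.\tag{6}$$

On $\mathcal G$ we always have $|y_s-w_s|\le3Mu_0$. Moreover, $|y_s-w_s|>3Mu_j$ implies the event in (6) at $u=u_j$. Therefore
$$\mathbb E\big[|y_s-w_s|;\mathcal G\big]\le3Mu_J+\sum_{j=1}^J3Mu_{j-1}\cdot CM^{d+2}\eta\,2^{jd}.$$
The right side is bounded by the first two terms of the claim. ∎

**Proof of Theorem 1.** First take the population solution and $d_\star=d$. Since $f_t(Y_t)=\mathbb E[Y_0\mid Y_t]$, every integrable predictor $\psi(Y_t)$ satisfies
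$$W_1(f_t\sharp q_t,q_0)\le\mathbb E|Y_0-f_t(Y_t)|\le2\,\mathbb E|Y_0-\psi(Y_t)|.\tag{7}$$
Taking $\psi(y)=y$ gives the bound $2t\sqrt d$. We may therefore assume that $h$ is smaller than any chosen constant depending on $d$ and $\alpha$.

Replace $s$ by the largest grid point not exceeding $th^{1/(2d)}$. Then $s\ge th^{1/(2d)}/e$ and $\ell=O(\log(1/h))$. Choose $\nu>0$ with $(d+3)\nu<1/(2d)-\alpha$, and put $M=h^{-\nu}$ and $p=\max\{4,2/\nu\}$.

Apply Lemma 2 to the pair $(Y_t,W_t)$ from Lemma 1, with $\eta=C\sqrt{h\ell}$. Here $\Phi_{t\to s}(W_t)=Y_s$, and $\sqrt h\,(t/s)^{d-1}\le Ch^{1/(2d)}$. Thus
$$\mathbb E|Y_s-\Phi_{t\to s}(Y_t)|\le Cth^\alpha.$$
Also $\mathbb E|Y_0-Y_s|\le s\sqrt d$. Now use (7) with $\psi=\Phi_{t\to s}$.

For product data, the posterior and hence (1) act separately on each block. Summing over at most $d$ blocks gives the stated dependence on $d_\star$.

Finally, $P_k$ is a contraction from $L^1(q_{t_{k-1}})$ to $L^1(q_{t_k})$. Assumption 2 and induction give $\mathbb E|(\hat f_t-f_t)(X_t)|\le\epsilon_{\rm cm}t$. ∎

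**Proof of Theorem 2.** Put $\tau_{N+1}=\delta$, and let $p_0$ be the point mass at zero. By (3), the triangle inequality and data processing,
$$\Delta_{\tau_{n+1}}(p_n,q_0)\le\Delta_{\tau_n}(p_{n-1},q_0)+\frac{W_1(\hat f_{\tau_n}\sharp q_{\tau_n},q_0)}{\tau_{n+1}}.\tag{8}$$
The initial term satisfies $\Delta_T(p_0,q_0)\le R/T=\epsilon/3$.

Choose $\alpha\in(1/\gamma,1/(2d_\star))$. Let $C\ge1$ be the constant of Theorem 1, and put $h=(\epsilon/(9CdN\rho))^{1/\alpha}$. The grid consists of $0$ and the points $Te^{-jh}$, $j\ge0$, down to the first one not exceeding $\delta h/e$.

We have $\tau_N\ge\delta/e$, so Theorem 1 applies at every $\tau_n$. Also $\tau_n/\tau_{n+1}\le e\rho$. Summing (8) gives
$$\Delta_\delta(p_N,q_0)\le\epsilon/3+eN\rho\,(Cdh^\alpha+\epsilon_{\rm cm})\le\epsilon.$$
Finally, $K\le2+h^{-1}\log(eT/(\delta h))$. The factor $\log(1/h)$ is absorbed because $\gamma>1/\alpha$. ∎

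## B The Lower Bound

Rescale so that $R=1$. For $0<\kappa\le1/2$ and $\omega\ge1$, consider the density
$$q_0(x)=(2\pi)^{-1/2}e^{-x^2/2}(1+\kappa\sin\omega x)\tag{9}$$
on $\mathbb R$. It has mass one and second moment one. We use the notation of Lemma 8 and write $f_t(x)=c_tx+g_t(x)$. In this appendix, $C$ denotes absolute constants, independent of $\kappa$.

**Lemma 3.** *The following hold on every grid.*

1. *If $t\le1$, then $\omega\|g_t\|_\infty\le2\kappa\omega^2t^2$.*
2. *If $K\le\omega^2$, then $\omega\|g_t\|_\infty\le C\kappa$ for every $t$.*
3. *There is $L=L(\kappa)>1$ such that $\omega\min\{t,1\}\ge L\sqrt K$ implies $\omega\|g_t\|_\infty\le C\kappa^2$.*

**Proof.** Let $\zeta\sim\mathcal N(0,\sigma_k^2)$ and $E_k=e^{-\omega^2\sigma_k^2/2}$. Bayes' formula gives
$$\mathbb E[\varphi(X_0)\mid X_{t_k}=x]=\mathbb E\varphi(\beta_kx+\zeta)+\frac{\kappa\operatorname{Cov}\big(\varphi(\beta_kx+\zeta),\ \sin\omega(\beta_kx+\zeta)\big)}{1+\kappa E_k\sin\omega\beta_kx}.\tag{10}$$
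In particular $m_{t_k}(x)=\beta_kx+b_k(x)$, where
$$b_k(x)=\frac{\kappa\omega\sigma_k^2E_k\cos\omega\beta_kx}{1+\kappa E_k\sin\omega\beta_kx}.$$

Put $z_k=\omega^2t_k^2$ and $\mu_k=(1-r_k)\omega^2\sigma_k^2E_k$. By (15), $\omega\|g_t\|_\infty\le2\kappa\sum_{t_k\le t}\mu_k$. Moreover,
$$\mu_k\le(z_k-z_{k-1})e^{-z_k/4}\ \ \text{if }t_k\le1,\qquad\mu_k\le\omega^2e^{-\omega^2/4}\ \ \text{if }t_k>1.$$
The terms of the first kind sum to at most $\min\{4,\omega^2t^2\}$. This proves parts 1 and 2.

For part 3, put $\bar t=\min\{t,1\}$, and note that $\omega\ge L$ and $K\le\omega^2$. The weights with $t_k>\bar t/2$ sum to at most
$$8e^{-L^2/32}+\omega^4e^{-\omega^2/4},$$
which is at most $\kappa$ for large $L$. The remaining weights sum to at most $4$. Replacing the denominator of $b_k$ by one costs $C\kappa^2$ in total. It therefore suffices to prove, for $t=t_n$ and $t_k\le\bar t/2$, that
$$\big\|P_n\cdots P_{k+1}\,e_{\omega\beta_k}\big\|_\infty\le C\kappa,\qquad\text{where }e_\xi(x)=e^{i\xi x}.\tag{11}$$

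*The Gaussian term.* We have $\arctan t-\arctan t_k\ge\bar t/4$ and $\beta_k\ge1/2$. By (16), replacing every $P_j$ in (11) by $G_j$ gives a function of modulus at most
$$e^{-\omega^2\bar t^2/(256K)}\le e^{-L^2/256},$$
which is at most $\kappa$ for large $L$.

*The replacement error.* Use the identity
$$P_n\cdots P_{k+1}-G_n\cdots G_{k+1}=\sum_{j=k+1}^nP_n\cdots P_{j+1}(P_j-G_j)G_{j-1}\cdots G_{k+1}.$$
In the $j$-th term, $P_j-G_j$ acts on a multiple of $e_\xi$ of modulus at most one, with
$$\xi=\omega\beta_kc_{j-1}/c_k\le\omega(1+t_{j-1}^2)^{-1/2}.$$
Set $\lambda=(1-r_j)\xi$. The Gaussian characteristic function and (10) give
$$\|(P_j-G_j)e_\xi\|_\infty\le2\kappa\,e^{-(\omega-\lambda)^2\sigma_j^2/2}\big(1-e^{-\lambda\omega\sigma_j^2}\big).$$
There are three kinds of steps.

- If $t_j\le1$, then $\omega-\lambda\ge r_j\omega$, and the bound is at most $2\kappa e^{-z_{j-1}/4}\min\{1,z_j-z_{j-1}\}$. These terms sum to at most $2\kappa e^{1/4}\int_0^\infty e^{-z/4}dz$.
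- If $t_{j-1}\ge1$, then $\omega-\lambda\ge\omega/4$ and $\sigma_j^2\ge1/2$. These terms sum to at most $2\kappa Ke^{-\omega^2/64}\le C\kappa$.
- At most one step remains, and it contributes at most $2\kappa$.

This proves (11). ∎

Given a schedule, define
$$\bar\tau_0=1,\qquad\bar\tau_n=\max\{\delta,\min\{\tau_n,1\}\}\ \ (1\le n\le N),\qquad\bar\tau_{N+1}=\delta.$$
Put $J_0=1$ and $J_n=\sqrt K$ for $n\ge1$.

**Lemma 4.** *There are absolute constants $\kappa$, $L>1$ and $\epsilon_0>0$ with the following property. If, for some $0\le n\le N$,*
$$\frac{LNJ_n}{\bar\tau_n}\le\omega\le\frac{\kappa^2}{N\bar\tau_{n+1}},\tag{12}$$
*then the data (9) satisfy $\mathrm{TV}(p_N*\mathcal N_\delta,q_\delta)\ge\epsilon_0$.*

**Proof.** Condition (12) implies $\omega\ge LN$ and $\tau_m\le\bar\tau_{n+1}<1$ for $m>n$. If $n\ge1$, it also implies $\bar\tau_n=\min\{\tau_n,1\}$ and $K\le\omega^2$.

By Lemma 3, every call has $\|g_{\tau_m}\|_\infty\le C/\omega$; we use part 1 if $n=0$ and part 2 otherwise. Since $c_t^2\le1/(1+t^2)$,
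$$\|X^{(m)}\|_2\le\max\{1,\|X^{(m-1)}\|_2\}+C/\omega.$$
Hence $\|X^{(m)}\|_2\le C$ for every $m$.

*Call $n$ misses the oscillation.* We claim that $|\mathbb E\sin\omega X^{(n)}|\le C\kappa^2$. This is trivial for $n=0$. Otherwise write $\tau=\tau_n$ and $c=c_\tau$. Part 3 of Lemma 3 gives
$$|\mathbb E\sin\omega X^{(n)}|\le e^{-\omega^2c^2\tau^2/2}\,\big|\mathbb E\sin(\omega cX^{(n-1)})\big|+C\kappa^2.$$
If $\tau\le\sqrt\omega$, then $c\ge1/(1+\tau^2)$ yields $\omega c\tau\ge\sqrt L/2$, so the first term is at most $e^{-L/8}$. If $\tau>\sqrt\omega$, the inequality $xe^{-x^2/2}\le1$ bounds it by $\mathbb E|X^{(n-1)}|/\tau\le C/\sqrt L$. Both bounds are at most $\kappa^2$ for large $L$.

*Later calls do not restore it.* For $m>n$, use $1-c_{\tau_m}\le\tau_m^2$ and part 1 of Lemma 3 to get
$$\mathbb E|X^{(m)}-X^{(m-1)}|\le\tau_m+C\tau_m^2+2\kappa\omega\tau_m^2\le C\bar\tau_{n+1}.$$
By (12), all later calls together change $\mathbb E\sin\omega X$ by at most $C\kappa^2$. Thus $|\mathbb E\sin\omega X^{(N)}|\le C\kappa^2$.For the data, $\mathbb E\sin\omega X_0=\kappa(1-e^{-2\omega^2})/2\ge0.4\kappa$. Smoothing multiplies both expectations by $e^{-\omega^2\delta^2/2}\ge1/2$. Fix $\kappa$ small and then $L$ large. The smoothed expectations differ by at least $\kappa/8$, so we may take $\epsilon_0=\kappa/16$. ∎

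**Proof of Theorem 3.** For part 1, place (9) on the first coordinate axis. The first coordinate of the sampler is then the one-dimensional sampler. If no such distribution causes failure, every interval in (12) is empty. This means that
$$\bar\tau_n/\bar\tau_{n+1}<C_0N^2J_n\quad\text{for all }n,\qquad C_0=L/\kappa^2.$$
Multiplying over $n$ gives $1/\delta\le(C_0N^2)^{N+1}K^{N/2}$. Since $(C_0N^2)^{2/N}$ is bounded, $K\ge cN^{-4}\delta^{-2/N}$.

For part 2, let $d=2N+2$. Take independent coordinates with densities (9) and frequencies $\omega_i=\delta^{-i/d}$, $1\le i\le d$. A nonempty interval in (12) lies in $(1,1/\delta]$. If the ratio of its endpoints is at least $\delta^{-1/d}$, it contains some $\omega_i$, and that marginal fails. In the absence of failure, the same multiplication gives
$$1/\delta\le(C_0N^2)^{N+1}K^{N/2}\delta^{-1/2},$$
so $K\ge cN^{-4}\delta^{-1/N}$. ∎

**Proof of Corollary 1.** Part 1 follows directly from Theorems 2 and 3.

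For the upper bound in part 2, take $\gamma=2d+1$ and $N=\lceil2\gamma\log\Lambda/\log K\rceil$. Theorem 2 uses at most $C_{d,\epsilon}\sqrt K\log^{2d+2}\Lambda$ points, which is at most $K$ for large $\Lambda$.

Conversely, Theorem 3 gives $2\log\Lambda\le N(\log K+4\log N+C)$. If $N\le\log\Lambda$, then $\log N\le\log K$ and the lower bound follows. If $N>\log\Lambda$, it is immediate. Part 3 follows from part 2. ∎

## C The Separation in High Dimension

Consider the data (4). Write an input as $(y,x)\in\mathbb R\times\mathbb R^d$, and write $f_t=(f_t^U,f_t^V)$. Put $\nu(u)=S(u)^2/d\in[1/d,9/d]$. The Gaussian kernels $G_k$ of Lemma 8 act on $y$.

**Lemma 5.** *On every grid, at $t=t_n$ and for every input,*
$$|f_t^U(y,x)-c_ny|\le\frac{2\pi K}\omega,\qquad|f_t^V(y,x)|^2\le\frac{9|x|^2}{dt^2}+9.$$
*For every 1-Lipschitz function $\varphi$ of the layout,*
$$\|P_n\cdots P_1\varphi-G_n\cdots G_1\varphi\|_{L^1(q_t)}\le Cd^{-1/4}.$$

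**Proof.** The posterior of $U$ at level $t_k$ is $\mathcal N(\beta_ky,\sigma_k^2)$ tilted by a function of period $2\pi/\omega$. It is a mixture of discrete Gaussians on cosets of $(2\pi/\omega)\mathbb Z$.

The mean of such a discrete Gaussian increases with its center. By symmetry, it equals the center whenever the center lies in the coset. It is therefore always within $2\pi/\omega$ of the center. Thus $|b_k|\le2\pi/\omega$, and (15) gives the first bound.

Given $Y_{t_k}=(y,x)$ and the layout $U^{[k]}$ drawn in step $k$, the next texture has second moment
$$\Big(r_k+(1-r_k)\frac\nu{\nu+t_k^2}\Big)^2|x|^2+d(1-r_k)^2\frac{\nu t_k^2}{\nu+t_k^2},\qquad\nu=\nu(U^{[k]}).$$
This increases with $\nu$. Iterating, the second moment of the final texture is at most its value for Gaussian data of variance $\bar\nu=9/d$. By Lemma 8 and scaling, that value is at most $\bar\nu|x|^2/(\bar\nu+t^2)+d\bar\nu$. Jensen's inequality gives the second bound.

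For the last bound, write $X_u=(U_u,V_u)$. Let $\mathcal L(U,x)$ be the density of $V_u$ given $U$, relative to $\mathcal N_u$. The corresponding KL divergence is at most $d\nu(U)^2/(4u^4)$. By Pinsker's inequality,
$$\int|\mathcal L(U,x)-1|\,\mathcal N_u(dx)\le C\min\{1,1/(\sqrt d\,u^2)\}.$$
Condition on $U_u=y$. Let $\psi$ be 1-Lipschitz and put $\bar\psi=\psi(U)-\mathbb E[\psi(U)\mid y]$. Then $\mathbb E[|\bar\psi|\mid y]\le2u$, and
$$\mathbb E\Big[\big|\mathbb E[\bar\psi\mid y,V_u]\big|\,\Big|\,y\Big]=\int\big|\mathbb E[\bar\psi\,(\mathcal L(U,x)-1)\mid y]\big|\,\mathcal N_u(dx)\le C\min\{u,1/(\sqrt d\,u)\}.$$

The kernels $G_k$ preserve the class of 1-Lipschitz functions, and step $k$ multiplies the posterior sample by $1-r_k$. Telescoping in $L^1$ bounds the quantity in the lemma by
$$C\sum_k(1-r_k)\min\{t_k,1/(\sqrt d\,t_k)\}.$$
The terms with $t_k\le d^{-1/4}$ sum to at most $d^{-1/4}$. The others sum to $d^{-1/2}\sum(t_k-t_{k-1})/t_k^2\le2d^{-1/4}$. ∎

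**Proof of Theorem 4, part 1.** Let $t$ be the starting level.

If $t<32$, Lemma 5 shows that the generated layout has $L^2$ norm at most $32/\sqrt{1025}+2\pi K/\omega$. For sufficiently small $c$, this is bounded away from $\|U\|_2=1$. The claim follows in this case.

Suppose $t\ge32$, and start the chain from $q_t$. Lemma 5 with $\varphi(y)=\omega^{-1}\sin\omega y$, together with (16), gives
$$\mathbb E\big|\mathbb E[\sin\omega Y_0^U\mid Y_t]\big|\le C\omega d^{-1/4}+e^{-\omega^2/(4K)}=o(1).$$
Also $\mathbb E\big||V|-S(U)\big|\le3/\sqrt d$. Since $|f_t^V(Y_t)|\le\mathbb E[|Y_0^V|\mid Y_t]$, it follows that
$$\mathbb P\big(|f_t^V(Y_t)|>9/4\big)=o(1).$$
Starting from $\mathcal N_t$ instead changes this probability by at most $\sqrt{10}/t<1/10$.

For the data, $\mathbb P(|V|\ge5/2)\to1/3$, because $\omega U$ becomes uniform modulo $2\pi$. Under every coupling, the texture norms therefore differ by at least $1/4$ with probability at least $1/5$, once $d$ is large. ∎

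**Proof of Theorem 4, part 2.** Fix a small $h>0$. All $o(1)$ terms below refer to $d\to\infty$ with $h$ fixed.

Take $T=1/h$. The grid consists of $0$ and the points $Te^{-jh}$, down to the first one not exceeding $h/\sqrt d$. Thus $K=O(h^{-1}\log d)$. Let $\tau_1=T$, and let $\tau_2=\tau=t_n$ be the largest grid point not exceeding $d^{-2/9}$. Then
$$d^{-1/4}/\tau=o(1),\qquad K\omega\tau=o(1),\qquad K/\omega=o(1).$$

*Step 1: the second call receives nearly the right input.* We show that $\mathrm{TV}(p_1*\mathcal N_\tau,q_\tau)\le Ch+o(1)$. At a cost of $\sqrt{10}\,h$, replace $p_1$ by the law of $(\hat U,\hat V)=f_T(X_T)$.

By rotational symmetry, $\hat V$ is uniform on a sphere given $\hat U$ and $|\hat V|$. If $\mu$ is uniform on a sphere of radius $\varrho$ in $\mathbb R^d$, then
$$1+\chi^2(\mu*\mathcal N_\tau\,\|\,\mathcal N_\tau)=\mathbb E_{\mu\otimes\mu}\,e^{\langle a,a'\rangle/\tau^2}\le e^{\varrho^4/(2d\tau^4)}.$$
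Hence $\mathrm{TV}(\mu*\mathcal N_\tau,\mathcal N_\tau)\le C\varrho^2/(\sqrt d\,\tau^2)$. Since $\mathbb E|\hat V|^2\le9$, we may replace the re-noised texture by independent $\mathcal N_\tau$ noise at cost $o(1)$. The same argument applies to the true texture.

By Lemma 5, $\mathbb E|\hat U-c_TU_T|\le Cd^{-1/4}$. After smoothing, replacing $\hat U$ by $c_TU_T$ therefore costs $o(1)$. By Lemma 8, $c_TU_T$ is centered Gaussian with variance
$$\prod_k\cos^2\theta_k\in[1-Ch,\,1],$$
because $\theta_k\le h$ and $\sum\theta_k\le\pi/2$. Comparing two one-dimensional Gaussians finishes this step.

*Step 2: the second call is accurate on the right input.* Start the chain from $q_\tau$. Put $\nu_k=\nu(U^{[k]})$ and
$$\xi_k=\frac{Y_{t_k}^V}{\sqrt{d(\nu_k+t_k^2)}},\qquad\xi'_{k-1}=\frac{Y_{t_{k-1}}^V}{\sqrt{d(\nu_k+t_{k-1}^2)}},\qquad\vartheta_k=\arctan\frac{t_k}{\sqrt{\nu_k}}-\arctan\frac{t_{k-1}}{\sqrt{\nu_k}}.$$
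Both $\xi_k$ and $\xi'_{k-1}$ have law $\mathcal N(0,I/d)$. Conditional on $U^{[k]}$, the step is Gaussian, so
$$\xi'_{k-1}=\cos\vartheta_k\;\xi_k+\sin\vartheta_k\;\Gamma_k.$$
Here $\Gamma_k\sim\mathcal N(0,I/d)$ is independent of $U^{[k]}$ and of all previously drawn variables.

We have $\vartheta_1\le h$ and, for $k\ge2$,
$$\vartheta_k\le Ch\min\{t_k\sqrt d,\ 1/(t_k\sqrt d)\}.$$
The squares of these deterministic bounds sum to at most $Ch$.

Consecutive segments meet at time $t_{k-1}$, so $\|U^{[k]}-U^{[k-1]}\|_4\le C\tau$. Since $S\ge1$ is $\omega$-Lipschitz, this gives $\|\xi_{k-1}-\xi'_{k-1}\|_2\le C\omega\tau$. Summing the increments, and using orthogonality for the terms in $\Gamma_k$, we obtain
$$\|\xi'_0-\xi_n\|_2\le Ch+C\sqrt h+CK\omega\tau.$$

Now $Y_0^V=S(Y_0^U)\xi'_0$ and $\|Y_0^U-Y_\tau^U\|_4\le C\tau$. Also $\nu_n/\tau^2=o(1)$ uniformly. It follows that $Y_0$ is within $C\sqrt h+o(1)$, in $L^2$, of the predictor
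$$\Big(Y_\tau^U,\ \ S(Y_\tau^U)\,\frac{Y_\tau^V}{\tau\sqrt d}\Big).$$
The conditional mean $f_\tau(Y_\tau)$ is at least as accurate. Hence $W_2(f_\tau\sharp q_\tau,q_0)\le C\sqrt h+o(1)$.

*Step 3: combining the bounds.* Apply the pointwise bounds of Lemma 5 at both calls. They show that $p_2$ has fourth moment at most an absolute constant for large $d$. The same holds for $f_\tau\sharp q_\tau$ by Jensen's inequality.

Couple the two inputs using Step 1 and apply Cauchy–Schwarz. Together with Step 2, this gives
$$W_2(p_2,q_0)\le Ch^{1/4}+o(1).$$
Take $h$ to be a sufficiently small constant multiple of $\epsilon^4$. ∎

## D Auxiliary Lemmas

**Lemma 6 (The flow).** *Let $A_u(x)=\operatorname{Cov}(X_0\mid X_u=x)/u^2\succeq0$. Then $\nabla m_u=A_u$, $\nabla^2\log q_u=(A_u-I)/u^2$ and $\|v_u(X_u)\|_p\le\|Z\|_p$. For positive times, $\Phi_{t\to u}$ is a diffeomorphism that sends $q_t$ to $q_u$. For $u\le t$,*
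$$\|\nabla\Phi_{t\to u}(y)\|_{\rm op}\le\Big(\frac tu\Big)^{d-1}\frac{q_t(y)}{q_u(\Phi_{t\to u}(y))}.\tag{13}$$
*Moreover,*
$$\Big\|u\frac d{du}v_u(X_0+uZ)\Big\|_p\le C_{d,p}.\tag{14}$$

**Proof.** The identities follow by differentiating Bayes' formula, and the moment bound follows from Jensen's inequality. Jensen's inequality also gives
$$e^{|v_u(x)|^2/2}\le\frac{(2\pi u^2)^{-d/2}}{q_u(x)}\le2e^{(|x|+B)^2/(2u^2)},$$
where $B$ is a median of $|X_0|$. The smooth field $v_u$ thus has linear growth, and its flow exists globally in both directions. The continuity equation $\partial_uq_u+\operatorname{div}(q_uv_u)=0$ gives the push-forward property.

The matrix $H_u=(t/u)\nabla\Phi_{t\to u}$ solves $u\dot H_u=-A_uH_u$ along the trajectory, with $H_t=I$. For $u\le t$, all its singular values are therefore at least one. Thus $\|H_u\|_{\rm op}\le\det H_u$, and the change of variables formula gives (13).

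For (14), draw $X'$ from the posterior at $X_u=X_0+uZ$ and put $\xi=(X_u-X')/u$. With $X'$ held fixed, $u\dot\xi=Z-\xi$. The posterior weight of $X'$ is proportional to $e^{-|\xi|^2/2}$. Hence
$$u\frac d{du}v_u(X_0+uZ)=\mathbb E'[Z-\xi]-\operatorname{Cov}'\big(\xi,\langle\xi,Z-\xi\rangle\big),$$
where primes denote integration over $X'$ only. Unconditionally, $\xi$ and $Z$ are both standard Gaussian. Jensen's and Hölder's inequalities finish the proof. ∎

**The training chain.** Start with $Y_{t_n}\sim q_{t_n}$. For $k=n,\dots,1$, use fresh randomness to draw $X^{[k]}$ from the law of $X_0$ given $X_{t_k}=Y_{t_k}$. Put
$$Z^{[k]}=\frac{Y_{t_k}-X^{[k]}}{t_k},\qquad Y_u=X^{[k]}+uZ^{[k]}\quad\text{for }u\in[t_{k-1},t_k].$$

**Lemma 7.** *Each pair $(X^{[k]},Z^{[k]})$ has law $q_0\otimes\mathcal N(0,I)$. Consequently $Y_u\sim q_u$ and $\|Y_u-Y_0\|_p\le u\|Z\|_p$. Also $f_n(Y_{t_n})=\mathbb E[Y_0\mid Y_{t_n}]$, and for $k\ge2$,*
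$$\mathbb E\big[Z^{[k]}\mid(Y_u)_{u\le t_{k-1}}\big]=v_{t_{k-1}}(Y_{t_{k-1}}).$$

**Proof.** The law of each pair follows by downward induction from Bayes' formula. The transition operators are the $P_k$, which gives the formula for $f_n$. Given $Y_{t_{k-1}}$, the lower part of the chain is independent of $(X^{[k]},Z^{[k]})$. This gives the last identity. ∎

For Gaussian data, define
$$\beta_k=\frac1{1+t_k^2},\qquad\sigma_k^2=\beta_kt_k^2,\qquad a_k=r_k+(1-r_k)\beta_k,\qquad c_k=\prod_{j\le k}a_j,$$
and put $\theta_k=\arctan t_k-\arctan t_{k-1}$. Write $c_t=c_k$ when $t=t_k$. Let $G_k$ denote the operator $P_k$ for $q_0=\mathcal N(0,1)$.

**Lemma 8.** *The kernel $G_k$ sends $x$ to $\mathcal N(a_kx,(1-r_k)^2\sigma_k^2)$. Consecutive states of the Gaussian chain have correlation $\cos\theta_k$, and*
$$c_k=\sqrt{\beta_k}\,\prod_{j\le k}\cos\theta_j\in\big[\beta_k,\sqrt{\beta_k}\,\big].$$
*For any data, write the first coordinate of $m_{t_k}(x)$ as $\beta_kx_1+b_k(x)$. Then the first coordinate of $f_n$ equals*
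$$c_nx_1+\sum_{k=1}^nc_{k-1}(1-r_k)\,(P_n\cdots P_{k+1}b_k)(x).\tag{15}$$
*For the Gaussian chain,*
$$\operatorname{Var}(Y_{t_k}\mid Y_{t_n})=(1+t_k^2)\Big(1-\prod_{j=k+1}^n\cos^2\theta_j\Big)\ge\frac12\min\Big\{1,\frac{(\arctan t_n-\arctan t_k)^2}K\Big\}.\tag{16}$$

**Proof.** The Gaussian posterior is $\mathcal N(\beta_kx,\sigma_k^2)$. The correlation of $X_0+t_kZ$ and $X_0+t_{k-1}Z$ is
$$(1+t_kt_{k-1})\sqrt{\beta_k\beta_{k-1}}=\cos\theta_k.$$
This gives the formula for $c_k$ and the equality in (16). The lower bound on $c_k$ follows from $\prod\cos\theta_j\ge\cos\sum\theta_j$.

Formula (15) follows by induction from $P_kx_1=a_kx_1+(1-r_k)b_k$. For the inequality in (16), use $\cos^2\theta\le e^{-\theta^2}$ on $[0,\pi/2]$, the bound $\sum\theta_j^2\ge(\sum\theta_j)^2/K$, and $1-e^{-x}\ge\min\{1,x\}/2$. ∎
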